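\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\norm#1{\left\| #1 \right\|}
\def\pinv#1{{#1}^{\dagger}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\res}{\mathrm{res}}

\begin{document}

\title{Preconditioning by Three Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} showed that the conjugate gradient, preconditioned by a low-stretch spanning tree, solves a Laplacian system with $n$ vertices and $m$ edges in time $\widetilde{O}(m^{4/3}\ln(1/\epsilon))$. On some graphs, every single tree has condition number $\Omega(n)$. We prove that every connected graph with polynomially bounded weights has three trees whose pseudo-inverses sum to a preconditioner of condition number $n^{o(1)}$. The trees need not be subgraphs, and each has at most $2n$ vertices. Once they are known, the conjugate gradient runs in time $m^{1+o(1)}\ln(1/\epsilon)$. Six trees suffice for arbitrary weights. We also prove that the pseudo-inverse of the Laplacian of every connected graph is approximated within a factor $O(\log n)$ by the expected pseudo-inverse of a random dominating tree, and that this factor is optimal.
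\end{abstract}

\section{Introduction}\label{sec:intro}

We study preconditioners for Laplacian linear systems that are made of trees. Introductions to combinatorial preconditioning can be found in~\cite{BH03,ST}.

Throughout, $G=(V,E,w)$ is a connected graph with $n\ge2$ vertices, $m$ edges and positive weights. We drop loops and merge parallel edges by adding their weights. We write $d(u)$ for the weighted degree of $u$ and $w(G)$ for the total weight of the edges. The Laplacian $L_G$ is the symmetric matrix whose quadratic form is the \emph{energy}
\[
 \En_G(x)=x^TL_Gx=\sum_{(u,v)\in E}w(u,v)\,(x(u)-x(v))^2 .
\]
Its pseudo-inverse is $\pinv{L_G}$. We write $A\preceq B$ if $b^TAb\le b^TBb$ for every $b$ whose entries sum to zero. A symmetric matrix $M$ is a preconditioner of \emph{condition number} at most $\kappa$ if $c\,\pinv{L_G}\preceq M\preceq c\kappa\,\pinv{L_G}$ for some $c>0$.

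A \emph{support tree} for $G$ is a weighted tree $T$ together with a map $\Phi:V\to V(T)$. If $X$ is the matrix for which $Xg=g\circ\Phi$, we set
\[
 M_T=X\pinv{L_T}X^T .
\]
Thus $b^TM_Tb$ is the energy of the flow in $T$ that meets the demands $b$. For a tree on the vertex set $V$ we take $\Phi$ to be the identity, and $M_T=\pinv{L_T}$. We say that $T$ \emph{dominates} $G$ if $\En_G(g\circ\Phi)\le\En_T(g)$ for all $g$. Multiplying a vector by $M_T$ takes two passes over the tree, and hence time linear in $n+|V(T)|$.

Boman and Hendrickson~\cite{BH01} showed that a low-stretch spanning tree has condition number $m^{1+o(1)}$. Spielman and Woo~\cite{SW} showed that few of the eigenvalues are this large, so that the preconditioned conjugate gradient (PCG) needs only $\widetilde O(m^{1/3}\ln(1/\epsilon))$ iterations. Better spanning trees, including the trees of optimal stretch in~\cite{Haj}, change only the logarithmic factors in this bound. Trees with additional vertices were introduced by Gremban~\cite{Gre} and constructed for general graphs by Maggs et al.~\cite{MMPRW}. They do not remove the polynomial. Effective resistance in the $n$-cycle is within a factor of two of distance, and every tree metric distorts that distance by $\Omega(n)$~\cite{RR,Gup}. So, every support tree for the cycle has condition number $\Omega(n)$.

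The nearly-linear time solvers that start from a tree get around this by adding edges to it and recursing~\cite{ST,JS}, or by updating a flow one cycle at a time~\cite{KOSZ}. We ask what trees can do on their own. We solve the system separately in each of several trees and add the answers. That is, we precondition by
\[
 M_{T_1}+\dots+M_{T_k},
\]
which is an additive subspace correction in the sense of~\cite{BPX,Xu}. The trees cannot all be subgraphs. If $k$ reweighted spanning trees of the cycle are scaled so that this sum is $\preceq\pinv{L_G}$, then each has total resistance at most $1$, and a pair of opposite vertices shows that the condition number is $\Omega(n/k)$.

Distributions on trees are known to approximate distances~\cite{FRT} and cuts~\cite{Rac} within a factor $O(\log n)$, and averages of tree routings are competitive in every $\ell_p$ norm~\cite{ER}. These results do not compare $\pinv{L_G}$ with a sum of pseudo-inverses of trees. We know of no earlier subpolynomial bound on the condition number of such a sum, for general graphs and any constant $k$.

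\section{Preconditioning}\label{sec:results}

Our main result is that three trees already give a subpolynomial condition number when the weights are polynomially bounded.

\begin{theorem}\label{thm:three}
Let $G$ be a connected graph with weights in $[1,W]$, and let $\Lambda=\ln(10nW)$. There are support trees $T_1,T_2,T_3$ for $G$, each with at most $2n$ vertices, such that
\[
 e^{-O(\sqrt{\Lambda\ln\Lambda})}\,\pinv{L_G}\ \preceq\ M_{T_1}+M_{T_2}+M_{T_3}\ \preceq\ 3\,\pinv{L_G}.
\]
\end{theorem}

Doubling the number of trees removes the dependence on the weights.

\begin{theorem}\label{thm:six}
Let $G$ be a connected graph with arbitrary positive weights, and let $\Lambda=\ln(10n)$. There are support trees $T_1,\dots,T_6$ for $G$, each with at most $2n$ vertices, such that $\sum_iM_{T_i}$ has condition number $e^{O(\sqrt{\Lambda\ln\Lambda})}$.
\end{theorem}

When the number of trees is not restricted, we determine how well dominating trees can approximate a graph. This is an electrical counterpart of the theorems of~\cite{FRT,Rac}.

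\begin{theorem}\label{thm:random}
Every connected graph $G$ has a random weighted tree $T$ on the vertex set $V$ that always dominates $G$ and satisfies
\[
 \frac{1}{O(\log n)}\,\pinv{L_G}\ \preceq\ \Ex\,\pinv{L_T}\ \preceq\ \pinv{L_G}.
\]
For infinitely many $n$ there is an unweighted graph $G$ on $n$ vertices for which every random dominating support tree with $\Ex\,M_T\succeq\pinv{L_G}/\alpha$ has $\alpha\ge(\log_4n)/15$.
\end{theorem}

\begin{corollary}\label{cor:time}
Let $0<\epsilon\le1/2$. Given the trees of Theorem~\ref{thm:six}, or those of Theorem~\ref{thm:three} when $W=n^{O(1)}$, PCG solves a system in $L_G$ to accuracy $\epsilon$ in $n^{o(1)}\ln(1/\epsilon)$ iterations, each taking time $O(m)$. Every connected graph also has $O(\log^2n)$ trees on $V$ for which the condition number is $O(\log n)$, and with which PCG needs $O(\sqrt{\log n}\,\ln(1/\epsilon))$ iterations.
\end{corollary}

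These bounds do not include the time to find the trees. We do not have an almost-linear time construction, and we do not claim a faster solver than those of~\cite{ST,JS}. We also do not know whether two trees can achieve condition number $n^{o(1)}$, or whether a constant number can achieve a polylogarithmic one.

To bound a condition number, we use the standard lemma on additive subspace corrections~\cite{Xu}. Say that support trees $T_1,\dots,T_k$ \emph{split $G$ with constant $\beta$} if each dominates $G$ and every $x\in\R^V$ can be written as
\[
 x=\sum_ig_i\circ\Phi_i\qquad\text{with}\qquad\sum_i\En_{T_i}(g_i)\le\beta\,\En_G(x).
\]

\begin{lemma}\label{lem:split}
If $T$ dominates $G$, then $M_T\preceq\pinv{L_G}$. If $T_1,\dots,T_k$ split $G$ with constant $\beta$, then $\pinv{L_G}\preceq\beta\sum_iM_{T_i}$, and the trees may be taken to have at most $2n$ vertices each.
\end{lemma}

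\begin{proof}
Let $b$ have sum zero. Then $b^TM_Tb$ is the least $c\ge0$ such that $\langle b,g\circ\Phi\rangle^2\le c\,\En_T(g)$ for all $g$, and $b^T\pinv{L_G}b$ has the same description in $G$. This gives the first claim. For the second, split $x=\pinv{L_G}b$. By Cauchy--Schwarz,
\[
 \En_G(x)^2=\langle b,x\rangle^2\le\Big(\sum_ib^TM_{T_i}b\Big)\,\beta\,\En_G(x),
\]
and $\En_G(x)=b^T\pinv{L_G}b$. Finally, among the vertices outside $\Phi(V)$, repeatedly delete those of degree one and eliminate those of degree two by combining their edges in series. This does not change the least energy of a function with given values on $\Phi(V)$, and it leaves at most $2n$ vertices.
\end{proof}

The proof of Theorem~\ref{thm:three} has two parts. In Section~\ref{sec:coarse}, we map a graph continuously into a graph of much smaller total weight. Repeating this $h$ times expresses every vector as a sum of corrections, one for each level. A single tree can store the corrections, with the fine ones hanging from the coarse ones. But to change a coarse correction it must first give up the fine ones, and the cost of doing so multiplies from level to level. In Section~\ref{sec:three}, we pass each fine correction to another tree instead, in such a way that the sum does not change. As in the Tower of Hanoi, three trees and $2^{O(h)}$ moves suffice. The proof of Theorem~\ref{thm:random} is independent of this, and appears in Section~\ref{sec:random}.

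\section{Coarsening}\label{sec:coarse}

A \emph{cover} of $G$ is a finite family $F$ of nonzero functions $F_P:V\to[0,1]$ that sum to $1$, such that \emph{at most two are nonzero at each vertex}. We call the indices $P$ \emph{pieces}, write $U_P$ for the support of $F_P$, and write $F(u)$ for the vector $(F_P(u))_P$. We define
\[
 \nu_F(u)=\sum_{v:(u,v)\in E}w(u,v)\norm{F(u)-F(v)}_1^2 .
\]
For $U\subseteq V$, we let $\En_U$ be the energy of the edges with both ends in $U$. For a function $\mu$ on $V$, we let $\mu(U)=\sum_{u\in U}\mu(u)$. We also set $\cl(t)=\min(1,\max(0,t))$.

The next lemma is a quadratic analog of the boundary-linked expander decomposition of Goranci, R\"acke, Saranurak and Tan~\cite{GRST}. Its proof uses Maz'ya's dyadic truncation~\cite{Maz}, and the projection from a random center due to Federer and Fleming~\cite{FF} and applied to energies by Hardt and Lin~\cite{HL}.

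\begin{lemma}\label{lem:cover}
There is a $K=O(\log^4n)$ for which the following holds. For every positive function $\mu$ on $V$ there is a cover $F$ such that $\sigma=\mu+\nu_F$ satisfies $\sigma(V)\le(1+\ln n)\,\mu(V)$ and
\begin{equation}\label{eq:poincare}
 \min_{c\in\R}\sum_{u\in U_P}\sigma(u)(x(u)-c)^2\le K\,\En_{U_P}(x)
 \qquad\text{for all $P$ and $x$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $K=q^2$, where $q=\lceil C\ln^2n\rceil$ for a large constant $C$. Define
\[
 \ell_F(u)=1+\sum_{P:\,u\in U_P}\ln|U_P|,\qquad
 \Psi(F)=\sum_u(\mu(u)+\nu_F(u))\,\ell_F(u).
\]
We have $1\le\ell_F\le1+2\ln n$, and so $\sigma(V)\le\Psi(F)$. Start from the cover with one piece, for which $\Psi=(1+\ln n)\mu(V)$. It suffices to show that whenever~\eqref{eq:poincare} fails we can decrease $\Psi$ by at least $\min_u\mu(u)/4$. Suppose that it fails for $x$ and $U=U_P$.

\emph{Finding a thin band.} Subtract from $x$ a $\sigma$-weighted median of its values on $U$. Either the positive or the negative part of the result is a function $f\ge0$ on $U$ with $\sum_U\sigma f^2>K\En_U(f)$ and $\sigma(\{f>0\})\le\sigma(U)/2$. For each integer $j$, let
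\[
 a_j=\sigma(\{f>2^j\}),\qquad e_j=\En_U\big(\cl(f/2^j-1)\big),
\]
and let $S=\sum_j4^ja_j\ge\frac14\sum_U\sigma f^2$. Across any edge, the increments of the functions $2^j\cl(f/2^j-1)$ have the same sign and sum to the increment of $f$. So, $\sum_j4^je_j\le\En_U(f)$, and
\[
 \sum_j4^j(a_j+Ke_j)<5S=20\sum_j4^ja_{j+1}.
\]
Fix a $j$ with $a_j+Ke_j<20a_{j+1}$ and put $a=a_{j+1}$. As $a$ is positive, it is at least $\min_u\mu(u)$.

Let $t_i=2^j(1+i/q)$. For $1\le i\le q$, let $Z_i=\{t_{i-1}<f\le t_i\}$ and $g_i=\cl((f-t_{i-1})/(t_i-t_{i-1}))$. The same observation about increments gives $\sum_i\En_U(g_i)\le q^2e_j$, and so $\sum_i(\sigma(Z_i)+\En_U(g_i))<20a$. At most two of the $Z_i$ have more than $|U|/3$ vertices. Hence, for some $i$, the set $Z=Z_i$ and the function $g=g_i$ satisfy
\begin{equation}\label{eq:band}
 |Z|\le|U|/3,\qquad \sigma(Z)+\En_U(g)\le\frac{20a}{q-2}.
\end{equation}
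The rest of $U$ consists of $A=\{f>t_i\}$, where $g=1$, and $B=\{f\le t_{i-1}\}$, where $g=0$. We have $\sigma(A)\ge a$ and $\sigma(B)\ge\sigma(U)/2\ge a$.

\emph{Splitting the piece.} Form $\widetilde F$ by replacing $F_P$ with the two functions $gF_P$ and $(1-g)F_P$. This increases $\norm{F(u)-F(v)}_1$ by at most $2|g(u)-g(v)|$ if $u,v\in U$, and does not change it otherwise. Thus,
\begin{equation}\label{eq:tilde}
 \nu_{\widetilde F}(Z)\le2\nu_F(Z)+16\,\En_U(g)=O(a/q).
\end{equation}
The family $\widetilde F$ may fail to be a cover, as three of its functions can be nonzero at a vertex of $Z$.

\emph{Restoring a cover.} Write $\widetilde F(u)=(p_1,p_2,y)$, where $p_1$ and $p_2$ are the two new coordinates. Let $p_3=\norm{y}_1$, so that $p=(p_1,p_2,p_3)$ is in the triangle of probability vectors. Choose $z$ uniformly from the points of that triangle whose coordinates are all at least $1/4$. Almost surely $z\ne p$, and we define
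\[
 \gamma(u)=\max_i\Big(1-\frac{p_i}{z_i}\Big),\qquad
 p'=z+\frac{p-z}{\gamma(u)},\qquad
 F'(u)=\Big(p_1',\ p_2',\ \frac{p_3'}{p_3}\,y\Big),
\]
where the last entry is zero if $p_3=0$. Then $0<\gamma(u)\le1$, and $p'$ is a probability vector with a zero coordinate. If $p$ already has a zero coordinate, then $p'=p$. So, after zero functions are discarded, $F'$ is a cover. It agrees with $\widetilde F$ outside $Z$, and each of its supports lies within the corresponding support of $\widetilde F$.

Let $v$ be another vertex, with data $\bar p$, $\bar y$ and $\bar p'$. We have $|\gamma(u)-\gamma(v)|\le4\norm{p-\bar p}_1$ and
\[
 p'-\bar p'=\frac{p-\bar p}{\gamma(u)}+(\bar p'-z)\,\frac{\gamma(v)-\gamma(u)}{\gamma(u)},
\]
so that $\norm{p'-\bar p'}_1\le9\norm{p-\bar p}_1/\gamma(u)$. Next, $p_3'\le4p_3$, because $p_3'\le p_3$ if $p_3\le z_3$, and $p_3\ge1/4$ otherwise. When $p_3$ and $\bar p_3$ are positive, we also have $p_3\norm{y/p_3-\bar y/\bar p_3}_1\le2\norm{y-\bar y}_1$. Together, these give
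\begin{equation}\label{eq:lip}
 \norm{F'(u)-F'(v)}_1\le\norm{p'-\bar p'}_1+8\norm{y-\bar y}_1
 \le\frac{17}{\gamma(u)}\,\big\|\widetilde F(u)-\widetilde F(v)\big\|_1 .
\end{equation}
If $p_3$ or $\bar p_3$ is zero, the first inequality is immediate.

As $\gamma(u)\ge\norm{p-z}_1/4$ and $z$ is uniform in a fixed two-dimensional region, $\Pr[\gamma(u)\le t]=O(t^2)$. For a small constant $c$, with probability at least $3/4$ every vertex therefore has $\gamma(u)\ge c/\sqrt n$. Moreover, $\Ex\min(\gamma(u)^{-2},n/c^2)=O(\log n)$. By Markov's inequality and~\eqref{eq:tilde}, with probability at least $1/2$,
\[
 \sum_{u\in Z}\nu_{\widetilde F}(u)/\gamma(u)^2=O(\log n)\,a/q .
\]
Fix such a $z$. By~\eqref{eq:lip}, the edges that meet $Z$ contribute $O(\log n)\,a/q$ to $\nu_{F'}(V)$. The edges between $A$ and $B$ contribute at most $8\En_U(g)$. Every other edge contributes the same amount to $\nu_{F'}$ as to $\nu_F$. So,
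\begin{equation}\label{eq:increase}
 \sum_u\max(0,\nu_{F'}(u)-\nu_F(u))=O(\log n)\,a/q .
\end{equation}

\emph{The change in $\Psi$.} For $u\notin Z$, we have $\ell_{F'}(u)\le\ell_F(u)$. The two new pieces are supported within $A\cup Z$ and $B\cup Z$, and by~\eqref{eq:band} one of these sets has at most $2|U|/3$ vertices. So, $\ell_F$ drops by at least $\ln(3/2)$ on all of $A$ or on all of $B$. Using~\eqref{eq:band} and~\eqref{eq:increase}, we find
\[
 \Psi(F')-\Psi(F)\le-a\ln(3/2)+O(\log^2n)\,a/q\le-a/4
\]
when $C$ is large enough.
\end{proof}

We now turn a cover into a map between graphs. Let $\overline G$ be the space in which each edge of $G$ is a copy of $[0,1]$. All functions on such spaces, and all maps between them, will be continuous and piecewise linear. For a function $s$ on $\overline G$, with restriction $s_e$ to the edge $e$, we define
\[
 \Eb_G(s)=\sum_{e\in E}w(e)\int_0^1s_e'(t)^2\,dt .
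\]
By Cauchy--Schwarz, $\En_G(s|_V)\le\Eb_G(s)$.

\begin{lemma}\label{lem:coarse}
Let $R\ge1$, and let $K$ be as in Lemma~\ref{lem:cover}. There is a connected weighted graph $H$, possibly a single vertex, with at most $2n$ vertices and $w(H)\le O(\log n)\,w(G)/R$, and a map $\pi:\overline G\to\overline H$ with the following properties.
\begin{enumerate}
\item[(a)] Each third of each edge of $G$ is mapped to a point, or monotonically into one edge of $H$.
\item[(b)] $\Eb_G(s\circ\pi)\le\Eb_H(s)$ for every function $s$ on $\overline H$.
\item[(c)] For every $x\in\R^V$ there is a $y\in\R^{V(H)}$, with values in $[\min x,\max x]$, such that $\En_H(y)\le O(K)\,\En_G(x)$ and such that every function $s$ on $\overline H$ that extends $y$ satisfies
\[
 \sum_{u\in V}d(u)\big(x(u)-s(\pi(u))\big)^2\le O(R)\big(K\En_G(x)+\Eb_H(s)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $\mu(u)=d(u)/R$. The vertices of $H$ are the pieces, of which there are at most $2n$. A probability vector with at most two nonzero entries names a point of the complete graph on the pieces, and we regard $F(u)$ as such a point.

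For each edge $(u,v)$ of $G$, we choose a route from $F(u)$ to $F(v)$. If the two points coincide or lie on a common edge, the route goes straight from one to the other. Otherwise, it goes from $F(u)$ to $P_u$ to $P_v$ to $F(v)$, where $P_u$ is a piece with $F_{P_u}(u)\ge1/2$. The route has length at most $2\norm{F(u)-F(v)}_1$. This is clear for a straight route, and when $P_u=P_v$. In the remaining case the length is at most $2$. As the points do not lie on a common edge, $F_{P_u}(v)=0$ or $F_{P_v}(u)=0$, and so $\norm{F(u)-F(v)}_1\ge1$.

Each route consists of three segments, some of which may be single points. Let $\pi_0$ map the three thirds of $(u,v)$ linearly onto these segments. For a point $t$ of the edge $PQ$, let $\delta_{PQ}(t)$ be the sum of $3w(u,v)|I|$ over all segments $I$ in $PQ$ that contain $t$, where $(u,v)$ is the edge whose route includes $I$. For every function $s$,
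\[
 \Eb_G(s\circ\pi_0)=\sum_{PQ}\int_0^1\delta_{PQ}(t)\,s_{PQ}'(t)^2\,dt .
\]
Let $\omega_{PQ}=\mu(U_P\cap U_Q)+\int_0^1\delta_{PQ}$. Whenever this is positive, $H$ has an edge $PQ$ of weight $2\omega_{PQ}$. The image of $\pi_0$ lies in $\overline H$ and is connected. For each $P$, it contains $P$ or an interior point of an edge at $P$. So, $H$ is connected. An edge $(u,v)$ contributes at most $12\,w(u,v)\norm{F(u)-F(v)}_1^2$ to $\sum_{PQ}\int\delta_{PQ}$. Thus $w(H)\le12\,\sigma(V)=O(\log n)\,w(G)/R$.

On each edge of $H$, let $\tau$ be the increasing bijection of $[0,1]$ with $\tau'=c/(\delta+\omega)$, where
\[
 c=\Big(\int_0^1\frac{dt}{\delta+\omega}\Big)^{-1}\le\int_0^1(\delta+\omega)\,dt\le2\omega .
\]
Set $\pi=\tau\circ\pi_0$, so that (a) holds. As $\delta\tau'\le2\omega$, we have $\int\delta\,((s\circ\tau)')^2\le2\omega\int(s')^2$ on each edge, which proves (b).

For (c), let $y(P)$ be the $\sigma$-weighted mean of $x$ on $U_P$, and let $D(u)=\sum_{P:\,u\in U_P}(x(u)-y(P))^2$. Every edge lies within at most two supports, so~\eqref{eq:poincare} gives
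\begin{equation}\label{eq:D}
 \sum_u\sigma(u)D(u)\le2K\En_G(x).
\end{equation}
If $u\in U_P\cap U_Q$, then $(y(P)-y(Q))^2\le2D(u)$. If the route of $(u,v)$ has a segment of positive length in $PQ$, then each of $U_P$ and $U_Q$ contains $u$ or $v$, and
\[
 (y(P)-y(Q))^2\le3\big(D(u)+D(v)+(x(u)-x(v))^2\big).
\]
Summing these bounds and using $\norm{F(u)-F(v)}_1\le2$, we obtain
\[
 \tfrac12\En_H(y)\le2\sum_u\mu(u)D(u)+36\sum_u\nu_F(u)D(u)+144\,\En_G(x)=O(K)\,\En_G(x).
\]
Finally, let $s$ extend $y$. If $u$ lies in just one support, then $(x(u)-s(\pi(u)))^2=D(u)$. If $u\in U_P\cap U_Q$, then $\pi(u)$ lies on $PQ$, and this quantity is at most $2D(u)+2\int_0^1(s_{PQ}')^2$. Multiply by $d(u)=R\mu(u)$, sum over $u$, and apply~\eqref{eq:D} and the inequality $\mu(U_P\cap U_Q)\le\omega_{PQ}$.
\end{proof}

\section{Three Trees}\label{sec:three}

We first build unweighted trees, and assign their weights at the end. A vector on the vertices of a tree is extended linearly along the edges. Subdividing an edge preserves all the functions obtained in this way, so we may turn any point of a tree into a vertex.

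A \emph{layout of $G$ with $N$ phases} consists of three trees and three maps $\Phi_i:\overline G\to\overline{T_i}$, such that every edge of $G$ can be cut into at most $N$ intervals on each of which at least one of the maps is constant. We call the corresponding tree \emph{idle} on that interval. A \emph{representation} of $x\in\R^V$ consists of vectors $g_i$ on the trees for which
\[
 s=g_1\circ\Phi_1+g_2\circ\Phi_2+g_3\circ\Phi_3
\]
agrees with $x$ on $V$. Its \emph{net energy} is $\Eb_G(s)$, and its \emph{gross energy} is $\sum_i\Eb_G(g_i\circ\Phi_i)$.

The gross energy will bound the condition number, but only the net energy affects the size of the correction at the next level. The following lemma adds a correction $r$ so that the expensive term $\sum_ud(u)r(u)^2$ enters the gross energy alone.

\begin{lemma}\label{lem:hanoi}
Every layout of $G$ with $N\ge1$ phases can be turned into a layout with $4N+3$ phases that has the following property. If $x'$ has a representation in the old layout with net energy $\alpha$ and gross energy $\beta$, then for every $r\in\R^V$ the vector $x'+r$ has a representation in the new layout with net and gross energies at most
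\[
 3\alpha+3\En_G(r)\qquad\text{and}\qquad3\beta+57N^2\sum_ud(u)r(u)^2 .
\]
\end{lemma}

\begin{proof}
A \emph{spur} is a new pendant edge, attached to a point of a tree that we call its base. For each vertex $u$, attach a spur to $T_1$ at $\Phi_1(u)$, and move the image of $u$ in $T_1$ to its tip. The images of $u$ in $T_2$ and $T_3$ do not change.

Orient the edges of $G$ arbitrarily, and consider an edge from $u$ to $v$. We regard its parameter as time, so that the layout describes three points moving in three trees. Cut the edge into consecutive intervals $I_1,\dots,I_k$ such that $T_{i_l}$ is idle on $I_l$. Every tree is idle on an interval that is a single point. By inserting such intervals, we can arrange that consecutive terms of
\[
 1,\ i_1,\ \dots,\ i_k,\ 1
\]
are different, with $k\le2N+1$. For each $l$, attach a spur to $T_{i_l}$ at the point $\Phi_{i_l}(I_l)$. With the spur of $u$ at the start and the spur of $v$ at the end, we have a list of $k+2$ spurs in which neighbors belong to different trees.

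The new motion alternates $k+1$ \emph{transfers} with $k$ \emph{runs}. In a transfer, one point moves at constant speed from the tip of a spur in the list to its base. Meanwhile, a second point moves at constant speed from the base of the next spur to its tip, and the third point rests. In the $l$th run, the point in $T_{i_l}$ waits at the tip of its spur while the other two repeat their old motion on $I_l$, three times as fast. The runs take total time $1/3$. We give time $1/(3k)$ to each of the first $k$ transfers, and time $1/3$ to the last. The motion is continuous, and it leads from the new images of $u$ to those of $v$. One point rests during each transfer and each run, so there are at most $2k+1\le4N+3$ phases.

Given a representation of $x'$, extend its vectors so that they rise by $r(u)$ from base to tip along the spur of $u$, and along the $k$ spurs of every edge oriented out of $u$. The result represents $x'+r$. On an edge from $u$ to $v$, the sum $s$ is constant during each of the first $k$ transfers. During the runs it equals the old sum plus $r(u)$, and during the last transfer it changes linearly by $r(v)-r(u)$. So, the net energy is $3\alpha+3\En_G(r)$. The runs contribute $3\beta$ to the gross energy. The transfers on this edge contribute
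\[
 w(u,v)\big(6k^2r(u)^2+3r(u)^2+3r(v)^2\big),
\]
and $k\le3N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Set $R=C\Lambda e^{\sqrt{\Lambda\ln\Lambda}}$ for a large constant $C$, and set $G_0=G$. As long as $w(G_j)>1/n$, apply Lemma~\ref{lem:coarse} to $G_j$ to obtain a graph $G_{j+1}$ and a map $\pi_j$. The graph $G_j$ has at most $2^jn$ vertices, and for $j\le3\Lambda$ the logarithm of this number is $O(\Lambda)$. For these $j$, we thus have $K=O(\Lambda^4)$ and $w(G_{j+1})\le e^{-\sqrt{\Lambda\ln\Lambda}}\,w(G_j)$. As $w(G)\le n^2W$, the process stops at a graph $G_h$ with
\[
 1\le h\le\big\lceil3\sqrt{\Lambda/\ln\Lambda}\,\big\rceil\le3\Lambda .
\]

We construct layouts of $G_h,\dots,G_0$ in turn, and write $N_j$ for their numbers of phases. For $G_h$, we apply Lemma~\ref{lem:hanoi} to the layout in which each tree is a single point. (The lemma holds trivially if $G_h$ has one vertex.) This gives $N_h=7$. For $j<h$, we compose the layout of $G_{j+1}$ with $\pi_j$. By Lemma~\ref{lem:coarse}(a), this is a layout of $G_j$ with $3N_{j+1}$ phases, and we apply Lemma~\ref{lem:hanoi} to it. Hence $N_j=12N_{j+1}+3$, and every $N_j$ is $2^{O(h)}$.

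Now let $x\in\R^V$ have $\En_G(x)=1$. Let $x_0=x$, and let $x_{j+1}$ be the vector that Lemma~\ref{lem:coarse}(c) assigns to $x_j$. Every $\En_{G_j}(x_j)$ is at most $\Lambda^{O(h)}$. We construct a representation of each $x_j$, with net energy $\alpha_j$ and gross energy $\beta_j$.

As the weights of $G$ are at least $1$, we have $(\max x-\min x)^2\le n$. The layout by single points represents the constant $\min x$ with no energy. Adding $r=x_h-\min x$ by Lemma~\ref{lem:hanoi} gives
\[
 \alpha_h\le3\En_{G_h}(x_h),\qquad\beta_h\le57\cdot2w(G_h)\cdot n\le114 .
\]
For $j<h$, let $s$ be the sum in the representation of $x_{j+1}$, and let $x'$ be the restriction of $s\circ\pi_j$ to the vertices of $G_j$. In the composed layout, the same three vectors represent $x'$. By Lemma~\ref{lem:coarse}(b), they do so with energies at most $\alpha_{j+1}$ and $\beta_{j+1}$. Let $r=x_j-x'$. Then $\En_{G_j}(r)\le2\En_{G_j}(x_j)+2\alpha_{j+1}$, and Lemma~\ref{lem:coarse}(c) bounds $\sum_ud(u)r(u)^2$. Lemma~\ref{lem:hanoi} yields
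\begin{align*}
 \alpha_j&\le9\alpha_{j+1}+6\,\En_{G_j}(x_j),\\
 \beta_j&\le3\beta_{j+1}+O\big(N_{j+1}^2R\big)\big(\Lambda^4\En_{G_j}(x_j)+\alpha_{j+1}\big).
\end{align*}
The first recurrence does not involve $R$, and it shows that every $\alpha_j$ is at most $\Lambda^{O(h)}$. The second then gives
\[
 \beta_0\le R\,\Lambda^{O(h)}=e^{O(\sqrt{\Lambda\ln\Lambda})}.
\]
By scaling, every nonconstant $x$ has a representation whose gross energy is at most $e^{O(\sqrt{\Lambda\ln\Lambda})}\En_G(x)$. Constants are represented by constants.

It remains to choose the weights. Take the layout of $G_0$, which does not depend on $x$, and subdivide the trees so that each $\Phi_i(u)$ with $u\in V$ is a vertex. Every edge of $G$ is a union of finitely many intervals, each of which $\Phi_i$ maps linearly into one edge of $T_i$ or to a point. Therefore,
\[
 \Eb_G(g\circ\Phi_i)=\sum_{(a,b)\in E(T_i)}c_{ab}\,(g(a)-g(b))^2
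\]
for numbers $c_{ab}\ge0$ that do not depend on $g$. As the image of $\Phi_i$ is connected, the edges with $c_{ab}>0$ and the vertices $\Phi_i(u)$ form a subtree. We keep this subtree, with the weights $c_{ab}$. Then $\En_{T_i}(g)=\Eb_G(g\circ\Phi_i)\ge\En_G((g\circ\Phi_i)|_V)$. So, each tree dominates $G$, and the three trees split $G$ with constant $e^{O(\sqrt{\Lambda\ln\Lambda})}$. Lemma~\ref{lem:split} completes the proof.
\end{proof}

For arbitrary weights, we use the familiar device of contracting heavy edges and ignoring light ones. Each range of weights overlaps only with its neighbors, so we treat the even and the odd ranges separately.

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Let $\lambda=n^6$. For an integer $t$, a \emph{$t$-cluster} is a component of the graph on $V$ formed by the edges of weight at least $\lambda^t$. Order the vertices, and let $\ld_t(u)$ be the first vertex in the $t$-cluster of $u$, which we call its leader.

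For each $t$ and each $(t-1)$-cluster $C$, we define a graph $B_{t,C}$ on $\ld_{t+1}(C)$. Each edge $(u,v)$ in $C$ with weight in $[\lambda^{t-1},\lambda^{t+1})$ gives an edge $(\ld_{t+1}(u),\ld_{t+1}(v))$ of the same weight. We also add a star, with edges of weight $n^3\lambda^{t-1}$, from the leader of $C$ to the other vertices. The weights of $B_{t,C}$ lie within a factor $n^{O(1)}$ of each other. By the preceding proof, three trees split $B_{t,C}$ with constant $\beta=e^{O(\sqrt{\Lambda\ln\Lambda})}$.

For $i\in\{0,1\}$, let $\Gamma_i$ be the union of the $B_{t,C}$ with $t\equiv i\pmod2$. This is a connected graph on $V$. Only finitely many of the $B_{t,C}$ have an edge. If we add these in order of increasing $t$, each one after the first meets the earlier ones in exactly one vertex, the leader of $C$. We join its three trees to the three already built, by identifying the images of this vertex. To match the splittings of a vector at these images, we add constants with sum zero to the three new functions. In this way, we obtain three trees that split $\Gamma_i$ with constant $\beta$.

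We next show that $\En_G\le6\,\En_{\Gamma_i}$. An edge $(u,v)$ has weight in $[\lambda^{t-1},\lambda^{t+1})$ for exactly one $t\equiv i$. The vertex $u$ is joined to $\ld_{t+1}(u)$ by fewer than $n$ star edges of $\Gamma_i$, each of weight at least $n^3\lambda^{t+1}$. So,
\[
 w(u,v)\big(x(u)-x(\ld_{t+1}(u))\big)^2\le\En_{\Gamma_i}(x)/n^2,
\]
and likewise for $v$. Writing $x(u)-x(v)$ as a sum of three differences and summing over the at most $n^2/2$ edges proves the claim. After their weights are multiplied by $6$, all six trees dominate $G$.

Let $\mathcal V_t$ be the space of vectors that are constant on the $t$-clusters. Up to a constant, every $x$ is a sum $\sum_tz_t$ with at most $n$ nonzero terms, where $z_t\in\mathcal V_{t+1}$ is orthogonal to $\mathcal V_t$ in the inner product given by $L_G$. We have $\sum_t\En_G(z_t)=\En_G(x)$. For $\min z_t\le\theta<\max z_t$, the indicator of $\{z_t>\theta\}$ has positive inner product with $z_t$, and so is not in $\mathcal V_t$. Each such threshold is thus crossed by an edge of a fixed spanning forest of the edges of weight at least $\lambda^t$. By Cauchy--Schwarz,
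\begin{equation}\label{eq:osc}
 (\max z_t-\min z_t)^2\le n\lambda^{-t}\En_G(z_t).
\end{equation}
Let $x^{(i)}=\sum_{t\equiv i}(z_t-z_t\circ\ld_{t-1})$. On the vertices of $B_{t,C}$ with $t\equiv i$, the terms with larger index vanish and those with smaller index are constant. So, $x^{(i)}$ differs there from $z_t$ by a constant. By~\eqref{eq:osc}, the stars with index $t$ contribute at most $(n^5/\lambda)\En_G(z_t)$ to its energy. Hence,
\[
 \En_{\Gamma_0}(x^{(0)})+\En_{\Gamma_1}(x^{(1)})\le2\,\En_G(x).
\]
Up to a constant, the remainder $x-x^{(0)}-x^{(1)}$ is $\sum_tz_t\circ\ld_{t-1}$. Its $t$th term varies only across edges of weight less than $\lambda^{t-1}$. By~\eqref{eq:osc}, the remainder has energy at most $(n^4/\lambda)\En_G(x)\le\En_G(x)/4$. Repeating the decomposition on the remainder and summing a geometric series, we write $x$ as a sum of two vectors whose energies in $\Gamma_0$ and $\Gamma_1$ total at most $8\En_G(x)$. The six trees therefore split $G$ with constant $48\beta$, and Lemma~\ref{lem:split} applies.
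\end{proof}

\section{Random Trees}\label{sec:random}

In this section, $\En$ denotes $\En_G$. For a nonconstant vector $z$ we let $\Pi(z)=zz^T/\En(z)$, and for a constant vector we let $\Pi(z)=0$. We will express $\pinv{L_G}$ through positive vectors, slice these into vectors that overlap little, and extract from the slices a random family with disjoint supports. Families with disjoint supports also underlie the higher-order Cheeger inequalities of~\cite{LOT}.

For a positive vector $f$, we define
\[
 J(f)=\sum_{(u,v)\in E}w(u,v)\,(f(u)-f(v))(\ln f(u)-\ln f(v)).
\]
This is the rate at which heat flow dissipates entropy. Heat flow and entropy were used by Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS} to bound the localization of electrical flows.

\begin{lemma}\label{lem:heat}
There is a finite family of positive vectors $f$ such that $\sum_fff^T\succeq\pinv{L_G}$ and $\sum_fJ(f)f(u)\le4\ln n$ for every vertex $u$.
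\end{lemma}

\begin{proof}
Call a finite family of positive vectors admissible if it satisfies the first condition, and call $\sum_fJ(f)f$ its load. Both $ff^T$ and $J(f)f$ are homogeneous of degree two, so positive coefficients can be absorbed into the vectors. In particular, the loads of admissible families form a convex set of nonnegative vectors.

Let $\mu$ be a positive probability vector, let $D=\mathrm{diag}(\mu)$, and let $f_{v,t}$ be the $v$th column of $e^{-tD^{-1}L_G}D^{-1}$. For $t>0$, this vector is positive and satisfies $\langle\mu,f_{v,t}\rangle=1$. It tends to the all-ones vector as $t\to\infty$. For $b=L_Gx$,
\[
 2\int_0^\infty\sum_v\mu(v)\langle b,f_{v,t}\rangle^2\,dt
 =2\int_0^\infty b^Te^{-2tD^{-1}L_G}D^{-1}L_Gx\,dt=b^T\pinv{L_G}b .
\]
The entropy $\sum_u\mu(u)f_{v,t}(u)\ln f_{v,t}(u)$ has derivative $-J(f_{v,t})$, and it falls from $\ln(1/\mu(v))$ to $0$. So,
\[
 2\int_0^\infty\sum_v\mu(v)J(f_{v,t})\langle\mu,f_{v,t}\rangle\,dt=2\sum_v\mu(v)\ln\frac1{\mu(v)}\le2\ln n .
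\]
Take a fine Riemann sum over a large compact interval of positive times, and scale it up slightly. This gives an admissible family whose load $y$ satisfies $\langle\mu,y\rangle\le3\ln n$.

If the lemma were false, a separating hyperplane would give a probability vector $\mu_0$ with $\langle\mu_0,y\rangle\ge4\ln n$ for every admissible load $y$. Then $\mu=0.9\mu_0+0.1/n$ would have $\langle\mu,y\rangle\ge3.6\ln n$ for every such $y$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\psi_a,\chi_a:V\to[0,1]$ be finitely many pairs of vectors, with $\psi_a$ nonconstant and $\chi_a=1$ on the support of $\psi_a$. Let $e_a=\En(\psi_a)+\En(\chi_a)$, and let $p_a>0$ satisfy $\sum_{a:\,\chi_a(u)>0}p_a\le1/2$ for every $u$. Then there are random nonnegative vectors $\phi_a$ with disjoint supports such that
\[
 \Ex\sum_a\Pi(\phi_a)\succeq\frac1{96}\sum_ap_a\frac{\psi_a\psi_a^T}{e_a}.
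\]
\end{lemma}

\begin{proof}
Let $\En_a$ be the energy of the edges that meet the support of $\psi_a$. The hypothesis gives $\sum_ap_a\En_a\le\En$. So, for every nonempty set $S$ of indices,
\[
 \sum_{a\in S}p_a\sum_{c\in S}p_c\,\En_a(\chi_c)\le\sum_{a\in S}p_a\,\En(\chi_a),
\]
and some $a\in S$ has $\sum_{c\in S}p_c\En_a(\chi_c)\le\En(\chi_a)$. By placing this index last and repeating, we order the indices so that
\begin{equation}\label{eq:order}
 \sum_{c<a}p_c\,\En_a(\chi_c)\le\En(\chi_a)\qquad\text{for every $a$.}
\end{equation}

Let $\xi_a$ be independent Bernoulli variables with means $p_a$. Define, entrywise,
\[
 N_a=\prod_{c<a}(1-\xi_c\chi_c),\qquad Y_a=N_a/\Ex N_a,\qquad\phi_a=\xi_a\psi_aY_a .
\]
We have $\Ex N_a\ge1/2$, and so $0\le Y_a\le2$. If $c<a$ and $\phi_c(u)>0$, then $N_a(u)=0$. Thus the supports are disjoint.

Fix an edge, write $\nabla$ for the absolute difference across it, and let $Q=\sum_{c<a}p_c(\nabla\chi_c)^2$. The $p_c$ with $\nabla\chi_c\ne0$ sum to at most $1$, so $(\sum_{c<a}p_c\nabla\chi_c)^2\le Q$. As $\nabla N_a\le\sum_{c<a}\xi_c\nabla\chi_c$, it follows that $\Ex(\nabla N_a)^2\le2Q$ and $(\nabla\Ex N_a)^2\le Q$. From $\nabla Y_a\le2\nabla N_a+4\nabla\Ex N_a$, we get $\Ex(\nabla Y_a)^2\le48Q$. By~\eqref{eq:order},
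\[
 \Ex\,\En(\psi_aY_a)\le8\,\En(\psi_a)+2\,\Ex\,\En_a(Y_a)\le96\,e_a .
\]
As $\Ex\,\psi_aY_a=\psi_a$, Cauchy--Schwarz gives $\psi_a\psi_a^T\preceq96\,e_a\,\Ex\,\Pi(\psi_aY_a)$. Finally, $\xi_a$ is independent of $Y_a$, so $\Ex\,\Pi(\phi_a)=p_a\,\Ex\,\Pi(\psi_aY_a)$.
\end{proof}

\begin{lemma}\label{lem:spider}
Let $\phi_a$ be nonnegative vectors with disjoint supports that all vanish at a vertex $o$. There is a tree $T$ on $V$ that dominates $G$ and satisfies $\pinv{L_T}\succeq\frac13\sum_a\Pi(\phi_a)$.
\end{lemma}

\begin{proof}
The $a$th leg of $T$ is a path that starts at $o$ and visits the support of $\phi_a$ in increasing order of $\phi_a$. The length $\ell_f$ of an edge $f$ in this leg is the increase of $\phi_a$ across it. Join the remaining vertices to $o$ by edges of length zero. Give the edges of length zero the weight $3n\,w(G)$. Give an edge $f$ of positive length in the $a$th leg the weight
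\[
 \frac3{\ell_f}\sum_{(u,v)}w(u,v)\,|\phi_a(u)-\phi_a(v)|,
\]
where the sum is over the edges of $G$ whose path in $T$ uses $f$. This weight is positive because $G$ is connected.

The path of $(u,v)$ meets at most two legs, and its length within the $a$th leg is $|\phi_a(u)-\phi_a(v)|$. Writing $\nabla_fx$ for the difference of $x$ across $f$, Cauchy--Schwarz gives
\[
 (x(u)-x(v))^2\le3\sum_a|\phi_a(u)-\phi_a(v)|\sum_f\frac{(\nabla_fx)^2}{\ell_f}+3n\sum_{f:\,\ell_f=0}(\nabla_fx)^2,
\]
where the inner sum is over the edges of positive length shared by the path and the $a$th leg. Summing over the edges of $G$ with their weights shows that $T$ dominates $G$. The vectors $\phi_a$ are orthogonal in the inner product given by $L_T$, and $\En_T(\phi_a)=3\En(\phi_a)$. The bound on $\pinv{L_T}$ is now Bessel's inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:random}]
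For each $f$ from Lemma~\ref{lem:heat} and each integer $j$, let $\psi_{f,j}=\cl(f/2^j-1)$ and $\chi_{f,j}=\psi_{f,j-1}$. We keep the finitely many pairs in which $\psi_{f,j}$ is nonconstant. Up to a constant, $f=\sum_j2^j\psi_{f,j}$.

Suppose that $f$ takes the values $y\le z$ at the ends of an edge, and let $l_j$ be the length of $[y,z]\cap[2^j,2^{j+1}]$. Then $\sum_jl_j^2/2^j\le2(z-y)\ln(z/y)$. So, $\sum_j2^j\En(\psi_{f,j})\le2J(f)$, and $\sum_j2^je_{f,j}\le6J(f)$. By Cauchy--Schwarz,
\[
 ff^T\preceq\sum_j6J(f)\,2^j\,\frac{\psi_{f,j}\psi_{f,j}^T}{e_{f,j}} .
\]
The numbers $2^j$ with $\chi_{f,j}(u)>0$ sum to at most $4f(u)$. Hence Lemma~\ref{lem:round} applies with $p_{f,j}=6J(f)2^j/(192\ln n)$, and it gives a random family with
\[
 \Ex\sum_a\Pi(\phi_a)\succeq\frac{\pinv{L_G}}{96\cdot192\ln n}.
\]
Lemma~\ref{lem:spider} requires a common zero. If the family has a nonzero member $\phi$, we keep with probability $1/2$ the single vector $\phi-\min\phi$, and otherwise all the other members. In both cases there is a common zero, and the expectation is halved. Lemma~\ref{lem:spider} now supplies the tree, and Lemma~\ref{lem:split} shows that $\pinv{L_T}\preceq\pinv{L_G}$.
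\end{proof}

The lower bound uses the diamond graphs, which also give the lower bound for distances~\cite{GNRS}. The argument is different here, as dominating trees shorten resistances.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:random}]
Let $D_0$ be a single edge. Obtain $D_{j+1}$ from $D_j$ by replacing each edge with two disjoint paths of length two. Let $G=D_h$, which has $n=(2\cdot4^h+4)/3$ vertices. The replacement preserves effective resistances, and the effective resistances of the $4^j$ edges of $D_j$ sum to $|V(D_j)|-1$. So, their average in $G$ is at least $2/3$.

Let $T$ be a dominating support tree. Write $P(u,v)$ for the path in $T$ between the images of $u$ and $v$, and $\res$ for the resistance of a path. Let $\rho_j$ be the average of $\res\,P(u,v)$ over the edges $(u,v)$ of $D_j$. We will prove that
\begin{equation}\label{eq:ten}
 \sum_{j=0}^h\rho_j\le10 .
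\end{equation}
Taking expectations over $T$ then gives $\frac23(h+1)/\alpha\le10$, and so $\alpha\ge(h+1)/15\ge(\log_4n)/15$.

Let $\gamma_0=D_0$. Obtain a random path $\gamma_{j+1}$ in $D_{j+1}$ by replacing each edge $(s,t)$ of $\gamma_j$, independently and uniformly, by one of its two paths $s,a,t$. Call $(s,a,t)$ a triple of level $j$. Its \emph{overlap} is $O=P(s,a)\cap P(a,t)$, a path with one end at the image of $a$. With $\eta=\res\,O$, we have $\res\,P(s,a)+\res\,P(a,t)=\res\,P(s,t)+2\eta$. All edges of $D_j$ are equally likely to lie on $\gamma_j$. So, if $\eta_j$ is the expected average of $\eta$ over the $2^j$ triples of level $j$, then
\[
 \rho_{j+1}=\rho_j/2+\eta_j .
\]
As $\rho_0\le1$ by Lemma~\ref{lem:split}, inequality~\eqref{eq:ten} will follow from $\sum_{j<h}\eta_j\le4$.

Working from $j=h$ down to $0$, we cut the path $P(s,t)$ of each edge $(s,t)$ of $\gamma_j$ into consecutive nonempty parts. The parts are labeled by distinct edges of $\gamma_h$ between $s$ and $t$, and a part with label $(u,v)$ lies within $P(u,v)$. For $j=h$, each nonempty path is one part. For a triple $(s,a,t)$, we remove $O$ from $P(s,a)$ and from $P(a,t)$, and concatenate what is left. Let $N$ be the number of parts of $P(s,a)$ that share an edge with $O$. All but at most one of these parts disappear. There are at most $2^h$ parts at the start and fewer than $2^h$ triples. So, the sum of $N$ over all triples is at most $2^{h+1}$.

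Now condition on $\gamma_{j+1}$, and fix a triple of level $j$. For a vertex $z$ of $T$, let $g(z)$ be the resistance of the portion of $O$ on the path from the image of $a$ to $z$. Then $\En_T(g)=\eta$, and $g\circ\Phi$ changes by $\res(P(u,v)\cap O)$ across $(u,v)$. Let $Q$ be the sum of the squares of these changes over the edges of $\gamma_h$ between $s$ and $a$. The $N$ parts cover $O$, so $\eta\le\sqrt{NQ}$. Each edge of $G$ lies on this portion of $\gamma_h$ with probability at most $2^{j+1-h}$. By domination,
\[
 \Ex Q\le2^{j+1-h}\,\En_G(g\circ\Phi)\le2^{j+1-h}\eta .
\]
Since $\eta^2\le\Ex N\cdot\Ex Q$, we find that $\Ex N\ge2^{h-j-1}\eta$. Summing over all triples gives $2^{h-1}\sum_{j<h}\eta_j\le2^{h+1}$, as required.
\end{proof}

To pass from a random tree to a short list of trees, we use a matrix Chernoff bound. The following is a special case of~\cite[Theorem~1.1]{Tro}.

\begin{theorem}\label{thm:chernoff}
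Let $A_1,\dots,A_k$ be independent random symmetric matrices of dimension at most $n$, with eigenvalues in $[0,1]$. If the least eigenvalue of $\sum_i\Ex A_i$ is at least $\theta$, then the least eigenvalue of $\sum_iA_i$ is less than $\theta/2$ with probability at most $ne^{-\theta/8}$.
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We run PCG on the space of vectors with sum zero, subtracting the mean after each application of the preconditioner. With condition number $\kappa$, it needs $O(\sqrt\kappa\,\ln(1/\epsilon))$ iterations to find an $x$ with $\En_G(x-\pinv{L_G}b)\le\epsilon^2\En_G(\pinv{L_G}b)$~\cite{AL}. With a constant number of trees of at most $2n$ vertices, an iteration takes time $O(m)$. This proves the first claim.

For the second, let $T$ be the tree of Theorem~\ref{thm:random}, so that $\Ex\,\pinv{L_T}\succeq\pinv{L_G}/\alpha$ with $\alpha=O(\log n)$. Draw $k=\lceil16\alpha\ln n\rceil$ independent copies. Apply Theorem~\ref{thm:chernoff} to the matrices $L_G^{1/2}\pinv{L_{T_i}}L_G^{1/2}$, restricted to the vectors with sum zero. With probability at least $1-1/n$,
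\[
 \frac k{2\alpha}\,\pinv{L_G}\ \preceq\ \sum_{i=1}^k\pinv{L_{T_i}}\ \preceq\ k\,\pinv{L_G}.\qedhere
\]
\end{proof}

\begin{thebibliography}{MMP{\etalchar{+}}05}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AL86]{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.

\bibitem[BH01]{BH01} E.~Boman and B.~Hendrickson. On spanning tree preconditioners. Manuscript, Sandia National Laboratories, 2001.

\bibitem[BH03]{BH03} E.~Boman and B.~Hendrickson. Support theory for preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 25, 2003.

\bibitem[BPX90]{BPX} J.~Bramble, J.~Pasciak, and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55, 1990.

\bibitem[ER09]{ER} M.~Englert and H.~R\"acke. Oblivious routing for the $L_p$-norm. In \emph{FOCS}, 2009.

\bibitem[FF60]{FF} H.~Federer and W.~Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72, 1960.

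\bibitem[FRT04]{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.}, 69, 2004.

\bibitem[GNRS04]{GNRS} A.~Gupta, I.~Newman, Y.~Rabinovich, and A.~Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. \emph{Combinatorica}, 24, 2004.

\bibitem[GNS26]{GNS} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

\bibitem[Gre96]{Gre} K.~Gremban. \emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.

\bibitem[GRST21]{GRST} G.~Goranci, H.~R\"acke, T.~Saranurak, and Z.~Tan. The expander hierarchy and its applications to dynamic graph algorithms. In \emph{SODA}, 2021.

\bibitem[Gup01]{Gup} A.~Gupta. Steiner points in tree metrics don't (really) help. In \emph{SODA}, 2001.

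\bibitem[Haj26]{Haj} M.~Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.

\bibitem[HL87]{HL} R.~Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. \emph{Comm. Pure Appl. Math.}, 40, 1987.

\bibitem[JS21]{JS} A.~Jambulapati and A.~Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In \emph{SODA}, 2021.

\bibitem[KOSZ13]{KOSZ} J.~Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In \emph{STOC}, 2013.

\bibitem[LOT14]{LOT} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61, 2014.

\bibitem[Maz11]{Maz} V.~Maz'ya. \emph{Sobolev Spaces}. Springer, second edition, 2011.

\bibitem[MMPRW05]{MMPRW} B.~Maggs, G.~Miller, O.~Parekh, R.~Ravi, and S.~L.~M. Woo. Finding effective support-tree preconditioners. In \emph{SPAA}, 2005.

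\bibitem[R\"ac08]{Rac} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{STOC}, 2008.

\bibitem[RR98]{RR} Y.~Rabinovich and R.~Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. \emph{Discrete Comput. Geom.}, 19, 1998.

\bibitem[ST14]{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.

\bibitem[SW09]{SW} D.~A. Spielman and J.~Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

\bibitem[Tro12]{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Xu92]{Xu} J.~Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Review}, 34, 1992.

\end{thebibliography}

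\end{document}
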